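\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Limits of local adaptation for the convolution Goldenshluger--Lepski rule in regression with weakly dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks how local the Goldenshluger--Lepski bandwidth choice is when its auxiliary estimators are built by convolution. The setting is that of Bertin, Ferm\'in and Padrino: pointwise regression with Gaussian noise and a geometrically mixing design of known density. We first treat the usual compactly supported kernels, of order $m$, whose derivative of order $s-1$ jumps at the ends of the support. For $\max(s,\alpha)<\beta\le m+1$, we find the exact order of the maximal risk over bounded functions that are $\alpha$-H\"older globally and $\beta$-H\"older at the point of estimation. The rule behaves as if the smoothness were $s+\alpha(1-s/\beta)$, which is less than $\beta$. For $s+\alpha<m+1$, we construct one $\alpha$-H\"older function that has Taylor expansions of all orders at almost every point, and yet is estimated at the rate $n^{-(s+\alpha)/(2s+2\alpha+1)+o(1)}$ at almost every point where the design assumptions hold. With $\alpha=0$ the exponent is $1/3$ for the Legendre kernels of every order $m\ge1$. Finally, for every even, bounded, compactly supported kernel, the neighborhood over which the bias is maximized in the known oracle inequality cannot be reduced by more than a constant factor.
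\end{abstract}

\tableofcontents

\section{Introduction}

We study the estimation of a regression function $r$ at a point $x$ in the model $Y_i=r(X_i)+\varepsilon_i$, when the $X_i$ are weakly dependent with a known density $g$. Bertin, Ferm\'in and Padrino \cite{BFP} use the estimators
\begin{equation}\label{eq:est}
\hat r_h(x)=\frac1n\sum_{i=1}^n \frac{Y_iK_h(x-X_i)}{g(X_i)}
\end{equation}
and choose a bandwidth $\hat h$ by the Goldenshluger--Lepski (GL) method, with auxiliary kernels $K_h*K_{h'}$. Their Theorem~2 bounds the root mean squared error of $\hat r_{\hat h}(x)$ by a constant times
\begin{equation}\label{eq:source}
\min_{h\in\HH}\Big\{\max_{|u-x|\le 2(\log n)^{-2}}|K_h*r(u)-r(u)|+\sqrt{\frac{\log n}{nh}}\Big\}.
\end{equation}
The bias is maximized over a window far wider than the bandwidths of interest. Thus \eqref{eq:source} gives the adaptive rate $(\log n/n)^{\beta/(2\beta+1)}$ when $r$ is $\beta$-smooth on the whole window, but not when it is only $\beta$-smooth at $x$. Since the purpose of a local bandwidth is to exploit the smoothness at $x$, we ask how much of this non-locality belongs to the proof and how much to the estimator.

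Two forms of pairwise comparison are used in pointwise estimation. The first compares $\hat r_{h'}$ with $\hat r_{h\vee h'}$. It descends from Lepski's method \cite{Lepski}, whose local adaptivity was proved by Lepski, Mammen and Spokoiny \cite{LMS}. It is used by Rebelles \cite{Rebelles} and, for dependent data, by Bertin and Klutchnikoff \cite{BK}, whose oracle inequality involves the bias at $x$ only. The second form is the convolution \cite{GL11}. Its pointwise oracle inequalities contain either a supremum of the bias near $x$ \cite{BLR,BFP,BFP2} or, in the finer version of Goldenshluger and Lepski \cite[Theorem~1]{GL14}, the largest kernel average of the bias around $x$. All of these are upper bounds. The closest negative result that we know is the minimal penalty theorem of Lacour and Massart \cite{LM}. It concerns the integrated risk and a penalty that is too small.

First we compute the maximal risk over functions that are $\alpha$-H\"older globally and $\beta$-H\"older at $x$. Let $K$ be one of the usual compactly supported kernels, of order $m\ge\beta-1$, whose derivative of order $s-1$ jumps at $\pm1$ (hypotheses $(H_5)$--$(H_7)$ below). For $\alpha<\beta$, the adaptive rate is attained if and only if $\beta\le s$. Otherwise the effective smoothness is
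\begin{equation}\label{eq:rho}
\rho=s+\alpha\Big(1-\frac s\beta\Big)=\beta-\frac{(\beta-\alpha)(\beta-s)}{\beta},
\end{equation}
and our upper and lower bounds agree up to constants (Theorem~\ref{th:rate}).

Second we show that the loss is not confined to exceptional points. For the same kernels, if $s+\alpha<m+1$, there is one $\alpha$-H\"older function that is infinitely smooth at almost every point, in the pointwise sense, and whose effective smoothness is $s+\alpha$ at almost every point (Theorem~\ref{th:ae}).

Finally, no even kernel that is bounded and compactly supported, however smooth, allows the window in \eqref{eq:source} to be reduced by more than a constant factor (Theorem~\ref{th:window}).

The cause of the first two results is simple. Because of the jump, $\hat r_{h'}(x)$ responds to a narrow oscillation of $r$ placed at $x+h'$. Convolution with $K_h$ erases this response as soon as $h$ exceeds the width of the oscillation. The rule then attributes a bias to $h$, even if $h$ is much smaller than $h'$ and $\hat r_h(x)$ is exactly unbiased. The pointwise H\"older condition is that of Calder\'on and Zygmund \cite{CZ}, and it is known in wavelet analysis that pointwise smoothness interacts with the regularity of the analyzing function \cite{Jaffard}. For Theorem~\ref{th:ae} we also borrow an idea from the Erd\H{o}s similarity problem: a set of small measure can meet every translate of a given sequence \cite{Komjath}, and such sets can be built from random cells \cite{Kol}.

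To our knowledge, these are the first lower bounds showing that the convolution rule, with an admissible penalty, fails to adapt to pointwise smoothness. They hold for every penalty constant $\gamma>2$ and for each design allowed in \cite{BFP}, including independent designs. They are statements about this rule: the rule based on $h\vee h'$ attains the adaptive rate on the same classes. They do not contradict \cite{BFP}, whose adaptivity theorem is the case $\alpha=\beta$. We do not treat $\gamma\le2$ or kernels of unbounded support, both of which appear in the simulations of \cite{BFP}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:proc} the two selection rules. The results are in Section~\ref{sec:res}. Appendix~\ref{app:tech} contains three lemmas, Appendix~\ref{app:upper} the analysis of the selection rules, and Appendix~\ref{app:lower} the constructions.

\section{Model}\label{sec:model}

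The data are $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=r(X_i)+\varepsilon_i .$$
The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the process $(X_i)$. The $X_i$ have a common known density $g$. The point $x$ is fixed, and the risk of an estimator $\hat r$ is
$$R_n(\hat r,r)=\big(\E(\hat r(x)-r(x))^2\big)^{1/2}.$$
Let $B(x)=[x-2(\log n)^{-2},x+2(\log n)^{-2}]$. We keep the hypotheses of \cite{BFP}, except that for convenience $r$ is bounded on the whole line.

\begin{description}
\item[$(H_1)$] $0<g_{\inf}\le g\le g_{\sup}<\infty$ on $B(x)$.
\item[$(H_2)$] For $i\ne j$, the pair $(X_i,X_j)$ has a density bounded by $Q$ on $B(x)^2$.
\item[$(H_3)$] For some $a\in(0,1)$ and all $t,k$, we have $|\mathrm{cov}(G_1,G_2)|\le4\|G_1\|_\infty\|G_2\|_\infty a^k$ whenever $G_1$ is a bounded function of finitely many $X_i$ with $i\le t$ and $G_2$ is a bounded function of finitely many $X_i$ with $i\ge t+k$.
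\item[$(H_4)$] $r$ is measurable and $\|r\|_\infty\le r_{\sup}$.
\end{description}

For $\alpha>0$, let $l$ be the largest integer strictly less than $\alpha$. The H\"older class $\Sigma(\alpha,L)$ consists of the functions with $|f^{(l)}(u)-f^{(l)}(v)|\le L|u-v|^{\alpha-l}$ for all $u,v\in\R$. By convention, membership in $\Sigma(0,L)$ imposes no condition.

\begin{definition}[Pointwise H\"older class]
Let $\beta>0$. A function $r$ is $\beta$-H\"older at $x$, with constant $L$, if there is a polynomial $P$ of degree less than $\beta$ such that
$$|r(u)-P(u-x)|\le L|u-x|^\beta\qquad\text{for }|u-x|\le1 .$$
For $0\le\alpha\le\beta$, the class $\F_x(\alpha,\beta,L)$ consists of the functions of $\Sigma(\alpha,L)$ that have this property and satisfy $(H_4)$.
\end{definition}

\section{Statistical Procedure}\label{sec:proc}

We write $K_h=h^{-1}K(\cdot/h)$. The kernel is of order $m$ if $\int u^jK(u)du=0$ for $1\le j\le m$. The following hypothesis is always in force.
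\begin{description}
\item[$(H_5)$] $K$ is even, bounded, supported in $[-1,1]$, and $\int K=1$.
\end{description}
Such a kernel is of order $1$. It cannot be of every order, by the Weierstrass theorem, and we call the largest one its exact order. Two more hypotheses describe the smoothness of $K$ through an integer $s\ge1$.
\begin{description}
\item[$(H_6)$] The distributional derivative $\mu=K^{(s)}$ is a finite signed measure.
\item[$(H_7)$] The measure $\mu$ has an atom at $1$ and no atom in $(0,1)$.
\end{description}

\begin{example}\label{ex:kernels}
Let $K(u)=p(u)(1-u^2)^{s-1}\mathbf 1_{[-1,1]}(u)$, where $p$ is an even polynomial, $p(1)\ne0$ and $\int K=1$. Then $(H_5)$--$(H_7)$ hold. The uniform, Epanechnikov and biweight kernels have $s=1,2,3$. The kernel $\frac{15}{32}(3-10u^2+7u^4)\mathbf 1_{[-1,1]}(u)$ has $s=2$ and order $3$. The triangular kernel also satisfies the hypotheses, with $s=2$.
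\end{example}

\begin{example}\label{ex:legendre}
The standard kernel of order $m$ \cite[Proposition~1.3]{Tsybakov} is $\sum_{j\le m}(j+\frac12)P_j(0)P_j(u)$ on $[-1,1]$, where the $P_j$ are the Legendre polynomials. By the Christoffel--Darboux formula, its value at $1$ is $\frac{m+1}2(P_m(0)-P_{m+1}(0))\ne0$. Hence $s=1$ for every $m$.
\end{example}

We now recall the procedure of \cite{BFP}. The bandwidths are
$$\HH=\{e^{-i}:i\in\mathbb N\}\cap\big[(\log n)^8/n,\ (\log n)^{-2}\big],\qquad \bar h=\max\HH\asymp(\log n)^{-2}.$$
The estimator $\hat r_{h,h'}$ is obtained by replacing $K_h$ with $K_h*K_{h'}$ in \eqref{eq:est}. For $h>0$, put
$$V(h)=\sqrt{2\gamma A_1}\,(1+\|K\|_1)\big(1+(\log n)^{-1/5}\big)\sqrt{\frac{\log n}{nh}},$$
where $\gamma>2$ is fixed and $A_1=(r_{\sup}^2+\sigma^2)\|K\|_2^2/g_{\inf}$. The convolution rule is
\begin{equation}\label{eq:rule}
A(h)=\max_{h'\in\HH}\big\{|\hat r_{h,h'}(x)-\hat r_{h'}(x)|-V(h')\big\}_+,\qquad
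\hat h\in\arg\min_{h\in\HH}\{A(h)+V(h)\}.
\end{equation}
For comparison, let $\check A$ and $\check h$ be defined in the same way with $\hat r_{h\vee h'}$ in place of $\hat r_{h,h'}$.

Our analysis uses the deterministic quantities
\begin{gather*}
b_h(f)=|K_h*f(x)-f(x)|,\\
D_{h,h'}(f)=(K_h*K_{h'}*f-K_{h'}*f)(x),\qquad D_h(f)=\max_{h'\in\HH}|D_{h,h'}(f)|.
\end{gather*}
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $K$ and on the fixed parameters, but not on $n$, on the bandwidths, or on the choice of $r$ in the class under consideration.

\section{Results}\label{sec:res}

We begin with general facts on the two rules. We then give the exact rate at a point, the almost everywhere example, and the optimality of the window.

\subsection{Results for the selection rules}

The only result that we import is the following deviation bound. Put $V_1=V/(1+\|K\|_1)$, $V_2=\|K\|_1V_1$, and
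\begin{align*}
T_1&=\max_{h'\in\HH}\{|\hat r_{h'}(x)-\E\hat r_{h'}(x)|-V_1(h')\}_+,\\
T_2(h)&=\max_{h'\in\HH}\{|\hat r_{h,h'}(x)-\E\hat r_{h,h'}(x)|-V_2(h')\}_+ .
\end{align*}

\begin{proposition}[{\cite[Proposition~4]{BFP}}]\label{pr:dev}
Under $(H_1)$--$(H_5)$, for $n\ge n_0$ and all $h\in\HH$, both $\E T_1^2$ and $\E T_2(h)^2$ are at most $C(\log n)/n$. The constants $C$ and $n_0$ depend only on $K$, $\sigma$, $\gamma$ and the constants in the hypotheses.
\end{proposition}

Parts (i) and (ii) of the next proposition are the standard oracle inequalities, in the forms of \cite{GL14} and \cite{BK} respectively. Part (iii) is the basis of all our lower bounds.

\begin{proposition}\label{pr:sel}
Under $(H_1)$--$(H_5)$, the following hold for large $n$.
\begin{itemize}
\item[(i)] $R_n(\hat r_{\hat h},r)\le C\min_{h\in\HH}\{b_h(r)+D_h(r)+V(h)\}$.
\item[(ii)] $R_n(\hat r_{\check h},r)\le C\min_{h\in\HH}\{\max_{h'\in\HH,\,h'\le h}b_{h'}(r)+V(h)\}$.
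\item[(iii)] There is an event $\Omega_n$ of probability at least $1-C/\log n$ on which, for all $h,h'\in\HH$,
\begin{gather}
|\hat r_h(x)-K_h*r(x)|\le2V(h),\label{eq:noise}\\
\max\big\{V(\hat h),\ |D_{\hat h,h'}(r)|-3V(h')\big\}\le D_h(r)+2V(h).\label{eq:sel}
\end{gather}
\end{itemize}
\end{proposition}

\begin{proposition}\label{pr:bias}
Assume $(H_5)$, let $K$ be of order $m$, and let $r\in\F_x(\alpha,\beta,L)$ with $\beta\le m+1$. Then $b_h(r)\le Ch^\beta$ for $h\in\HH$. If $(H_6)$ also holds, then, with $\rho$ as in \eqref{eq:rho},
$$D_h(r)\le C\times\begin{cases}
h^\beta&\text{if }\beta\le s,\\
h^\rho&\text{if }\beta>s\text{ and }\alpha>0,\\
h^s\bar h^{\beta-s}&\text{if }\beta>s\text{ and }\alpha=0.
\end{cases}$$
\end{proposition}

Both propositions are proved in Appendix~\ref{app:upper}. Taking $h\asymp(\log n/n)^{1/(2\beta+1)}$ in Proposition~\ref{pr:sel}(ii) gives our benchmark. For every kernel of order $m$ satisfying $(H_5)$ and all $\beta\le m+1$,
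\begin{equation}\label{eq:bench}
\sup_{r\in\F_x(0,\beta,L)}R_n(\hat r_{\check h},r)\le C\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+1}}.
\end{equation}

\subsection{Exact rate on pointwise H\"older classes}

For $s<\beta$, define
$$\psi_n=\begin{cases}
\big(\frac{\log n}{n}\big)^{\frac\rho{2\rho+1}}&\text{if }\alpha>0,\\[4pt]
\big(\frac{\log n}{n}\big)^{\frac s{2s+1}}(\log n)^{-\frac{2(\beta-s)}{2s+1}}&\text{if }\alpha=0 .
\end{cases}$$
The next proposition, proved in Appendix~\ref{app:mask}, provides the least favorable functions.

\begin{proposition}\label{pr:mask}
Assume $(H_1)$--$(H_3)$ and $(H_5)$--$(H_7)$, and let $s<\beta$ and $0\le\alpha<\beta$. For large $n$ there are $C^\infty$ functions $r_n\in\F_x(\alpha,\beta,L)$ such that, when $r=r_n$,
$$\PP\big(\hat r_{\hat h}(x)-r_n(x)\ge c\,\psi_n\big)\longrightarrow1 .$$
\end{proposition}

\begin{theorem}\textbf{(Exact Rate)}\label{th:rate}
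Assume $(H_1)$--$(H_3)$, $(H_5)$ and $(H_6)$. Let $K$ be of order $m$, and let $0<\beta\le m+1$, $0\le\alpha\le\beta$ and $L>0$. For large $n$ the following hold.
\begin{itemize}
\item[(i)] If $\beta\le s$ or $\alpha=\beta$, then
$$\sup_{r\in\F_x(\alpha,\beta,L)}R_n(\hat r_{\hat h},r)\le C\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+1}}.$$
\item[(ii)] If $\beta>s$, $\alpha<\beta$ and $(H_7)$ holds, then
$$c\,\psi_n\le\sup_{r\in\F_x(\alpha,\beta,L)}R_n(\hat r_{\hat h},r)\le C\psi_n .$$
\end{itemize}
\end{theorem}

\begin{remark}
In case (ii) we have $\rho<\beta$, so the loss relative to \eqref{eq:bench} is a power of $n$. It appears as soon as the global smoothness is below the pointwise smoothness, and raising the order of the kernel does not reduce it. With the kernels of Example~\ref{ex:legendre}, the exponent on $\F_x(0,\beta,L)$ is $1/3$ for all $1<\beta\le m+1$. On the other hand, part (i) shows that a kernel with $s\ge m+1$ loses nothing on these classes. This covers $C^\infty$ kernels and the ordinary Epanechnikov kernel.
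\end{remark}

\begin{proof}
Insert Proposition~\ref{pr:bias} into Proposition~\ref{pr:sel}(i). If $\beta\le s$, take $h\asymp(\log n/n)^{1/(2\beta+1)}$. If $\beta>s$, take $h\asymp w_n$, where
\begin{equation}\label{eq:wn}
w_n=\Big(\frac{\log n}n\Big)^{\frac1{2\rho+1}}\ \text{ if }\alpha>0,\qquad
w_n=\Big(\frac{\log n}{n\,\bar h^{2(\beta-s)}}\Big)^{\frac1{2s+1}}\ \text{ if }\alpha=0 .
\end{equation}
Such bandwidths exist in $\HH$ for large $n$. In the second case, the bounds on $b_h(r)$ and $D_h(r)$ are $O(\psi_n)$ and $V(h)\asymp\psi_n$. Since $\rho=\beta$ when $\alpha=\beta$, this proves all the upper bounds. The lower bound follows from Proposition~\ref{pr:mask}.
\end{proof}

\subsection{Failure at almost every point}

The functions of Proposition~\ref{pr:mask} depend on $n$ and are tuned to $x$. We now remove both features. Put
$$\mathcal G_j=\{e^{-i}:j^4<i\le2j^4\},\qquad j\ge1 .$$
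The following deterministic statement is proved in Appendix~\ref{app:ae}.

\begin{proposition}\label{pr:ae}
Assume $(H_5)$--$(H_7)$, let $K$ be of order $m$, and let $\alpha\ge0$ satisfy $\lambda:=s+\alpha<m+1$. There is a continuous $r\in\Sigma(\alpha,L)$ satisfying $(H_4)$ such that Lebesgue almost every $x\in\R$ has the following properties.
\begin{itemize}
\item[(i)] For every $\beta>0$, the function $r$ is $\beta$-H\"older at $x$, with some finite constant.
\item[(ii)] There is $C_x<\infty$ such that $b_h(r)+|D_{h,h'}(r)|\le C_xh^\lambda$ for all $h,h'\in(0,1]$.
\item[(iii)] For all large $j$ and every $h=e^{-i}$ with $0\le i\le(j+1)^6$, there is $h'\in\mathcal G_j$ such that $|D_{h,h'}(r)|\ge e^{-2j^5}h^\lambda$.
\end{itemize}
\end{proposition}

\begin{theorem}\textbf{(Almost Everywhere Loss)}\label{th:ae}
Under the assumptions of Proposition~\ref{pr:ae}, there are a continuous $r\in\Sigma(\alpha,L)$ satisfying $(H_4)$ and a Lebesgue null set $N$ with the following property. At every $x\notin N$ the function $r$ is $\beta$-H\"older for all $\beta$, and for every design satisfying $(H_1)$--$(H_3)$ at $x$,
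$$R_n(\hat r_{\hat h},r)=n^{-\frac{\lambda}{2\lambda+1}+o(1)},\qquad\text{whereas}\qquad
R_n(\hat r_{\check h},r)=O\Big(\Big(\frac{\log n}n\Big)^{\frac{m+1}{2m+3}}\Big).$$
Moreover, $|\hat r_{\hat h}(x)-r(x)|\ge n^{-\lambda/(2\lambda+1)-o(1)}$ with probability tending to one.
\end{theorem}

\begin{remark}
The statement concerns all large $n$, not a subsequence, and $r$ does not depend on the design, on $\sigma$ or on $\gamma$. The value $\lambda=s+\alpha$ is the limit of $\rho$ as $\beta\to\infty$. With a Legendre kernel of high order, the rule $\check h$ has an exponent close to $1/2$ almost everywhere. The convolution rule has exponent $1/3$ for a suitable continuous function, and $2/5$ for a suitable Lipschitz function.
\end{remark}

\begin{proof}
Take $r$ from Proposition~\ref{pr:ae}, and let $x$ have the three properties. Constants may now depend on $x$. The bound for $\check h$ is \eqref{eq:bench} with $\beta=m+1$. Choose $h\in\HH$ with $h\asymp(\log n/n)^{1/(2\lambda+1)}$. By property (ii),
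\begin{equation}\label{eq:aeup}
b_h(r)+D_h(r)+V(h)\le C(\log n/n)^{\lambda/(2\lambda+1)},
\end{equation}
and Proposition~\ref{pr:sel}(i) gives the upper bound for $\hat h$.

Define $j$ by $j^6\le\log n<(j+1)^6$, so that $e^{2j^5}=n^{o(1)}$. For large $n$ we have $\mathcal G_j\subset\HH$, and $V(h')=n^{-1/2+o(1)}$ uniformly for $h'\in\mathcal G_j$. Every element of $\HH$ is of the form $e^{-i}$ with $i\le(j+1)^6$, so property (iii) applies to $\hat h$. With \eqref{eq:sel} and \eqref{eq:aeup}, it gives on $\Omega_n$
$$e^{-2j^5}\hat h^\lambda\le n^{-1/2+o(1)}+C(\log n/n)^{\lambda/(2\lambda+1)}.$$
Thus $\hat h\le h_0$ on $\Omega_n$, for a deterministic $h_0=n^{-1/(2\lambda+1)+o(1)}$. By Lemma~\ref{le:ball} with $t=1/\log n$, the error exceeds $(nh_0)^{-1/2}/\log n$ with probability tending to one. This gives both lower bounds.
\end{proof}

\subsection{Optimality of the window in the oracle inequality}

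Smooth kernels avoid the loss in Theorem~\ref{th:rate}, but they do not make the oracle inequality local. The next proposition is proved in Appendix~\ref{app:window}.

\begin{proposition}\label{pr:profile}
Assume $(H_5)$ and let $m$ be the exact order of $K$. There is a $C^\infty$ function $\varphi$, with compact support in $\R\setminus\{0\}$ and $\|\varphi\|_\infty\le r_{\sup}$, such that
$$\Big|\int(K_\epsilon*K-K)\varphi\Big|\ge c\,\epsilon^{m+1}\qquad\text{for all }\epsilon\in\{1,e^{-1},e^{-2},\dots\}.$$
\end{proposition}

\begin{theorem}\textbf{(Optimality of the Window)}\label{th:window}
Assume $(H_1)$--$(H_3)$ and $(H_5)$, and let $m$ be the exact order of $K$. There are $c_1>0$ and $C^\infty$ functions $r_n$ that satisfy $(H_4)$ and vanish on $\{|u-x|\le2c_1(\log n)^{-2}\}$, such that for large $n$
$$R_n(\hat r_{\hat h},r_n)\ge c\,n^{-\frac{m+1}{2m+3}}.$$
\end{theorem}

\begin{remark}
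Suppose that the radius $2(\log n)^{-2}$ in \eqref{eq:source} is replaced by $c_1(\log n)^{-2}$, or by a fixed multiple of $h$. For $r_n$, the bias term then vanishes at some $h\asymp(\log n)^{-2}$, and the minimum is $O((\log n)^{3/2}n^{-1/2})$. The modified inequality is therefore false, by a factor of at least $n^{1/(4m+6)-o(1)}$.
\end{remark}

\begin{proof}
Put $k=m+1$ and $r_n(u)=\varphi((u-x)/\bar h)$. For $h\in\HH$, Proposition~\ref{pr:profile} and Taylor's formula give
$$|D_{h,\bar h}(r_n)|\ge c(h/\bar h)^k,\qquad D_h(r_n)\le\|K\|_1\|K_h*r_n-r_n\|_\infty\le C(h/\bar h)^k .$$
Let $h_0=(\bar h^{2k}\log n/n)^{1/(2k+1)}$. Then $V(\bar h)\le V(h_0)\asymp(h_0/\bar h)^k$. Apply \eqref{eq:sel} with $h'=\bar h$ and $h\asymp h_0$. It gives $\hat h\le Ch_0\le Cn^{-1/(2k+1)}$ on $\Omega_n$. Lemma~\ref{le:ball}, with a small constant $t$, shows that the error exceeds $cn^{-k/(2k+1)}$ with probability at least $1/2$.
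\end{proof}

\appendix

\section{Technical results}\label{app:tech}

\subsection{Statements of technical results}

Under $(H_6)$, the measure $K_h^{(s)}$ is supported in $[-h,h]$ and has total variation $Ch^{-s}$. Since $K$ has compact support, $(H_6)$ also holds for every positive integer smaller than $s$.

\begin{lemma}\label{le:rep}
Assume $(H_5)$ and $(H_6)$, and let $K$ be of order $m\ge s-1$. There is a bounded function $\Lambda$, supported in $[-1,1]$, with $\int v^j\Lambda(v)dv=0$ for $0\le j\le m-s$, such that for all $h,h'>0$ and every locally bounded $f$,
$$|D_{h,h'}(f)|\le C\Big(\frac h{h'}\Big)^s\sup_{|u-x|\le h'}|\Lambda_h*f(u)|,\qquad\Lambda_h=h^{-1}\Lambda(\cdot/h).$$
\end{lemma}

Fix a $C^\infty$ function $\phi$, supported in $[-1,1]$, with $\phi^{(s)}=1$ on $[-1/2,1/2]$. The oscillation of width $w$ centered at $z$ is
$$f_{w,z}(u)=\phi^{(2s)}\big((u-z)/w\big).$$

\begin{lemma}\label{le:packet}
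Assume $(H_5)$--$(H_7)$.
\begin{itemize}
\item[(i)] For all $h,h',w>0$ and $z\in\R$,
$$\|K_h*f_{w,z}\|_\infty\le C\Big(\frac wh\Big)^s,\qquad\|K_h*K_{h'}*f_{w,z}\|_\infty\le C\Big(\frac wh\Big)^s\Big(\frac w{h'}\Big)^s .$$
\item[(ii)] Let $|z-x-h'|\le w/2$ and $\theta=w/h'$. As $\theta\to0$, uniformly in the other parameters,
$$K_{h'}*f_{w,z}(x)=(-\theta)^s\big(\mu(\{1\})+o(1)\big),\qquad\sup_{i\in\mathbb Z\setminus\{0\}}|K_{e^ih'}*f_{w,z}(x)|=o(\theta^s).$$
\end{itemize}
\end{lemma}

The last lemma says that no choice among small bandwidths can avoid their stochastic error.

\begin{lemma}\label{le:ball}
Under $(H_1)$--$(H_5)$, for all deterministic $h_0,t>0$,
$$\PP\Big(\exists h\in\HH,\ h\le h_0:\ |\hat r_h(x)-r(x)|\le\frac t{\sqrt{nh_0}}\Big)\le Ct+C(\log n)^{-8}.$$
\end{lemma}

\subsection{Proofs of technical results}

\subsubsection{Proof of Lemma \ref{le:rep}.}
The measure $K-\delta_0$ annihilates the polynomials of degree at most $m$. Hence its $s$-fold primitive
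$$\Lambda(v)=\int_{(-\infty,v]}\frac{(v-t)^{s-1}}{(s-1)!}\,(K-\delta_0)(dt)$$
is bounded and vanishes outside $[-1,1]$. Integrating by parts, $\int v^j\Lambda$ is a multiple of $\int v^{j+s}(K-\delta_0)(dv)$, which is zero for $j+s\le m$. Since $K_h-\delta_0=h^s(\Lambda_h)^{(s)}$, we have
$$D_{h,h'}(f)=h^s\big(K_{h'}^{(s)}*\Lambda_h*f\big)(x).$$
The bound follows from the support and the total variation of $K_{h'}^{(s)}$.\qed

\subsubsection{Proof of Lemma \ref{le:packet}.}
The function $f_{w,z}$ is $w^s$ times the $s$th derivative of $\phi^{(s)}((\cdot-z)/w)$. It is also $w^{2s}$ times the $2s$th derivative of $\phi((\cdot-z)/w)$. Moving $s$ derivatives onto each kernel proves (i).

Since $K$ is even, the same integration by parts gives
$$K_{e^ih'}*f_{w,z}(x)=(-\theta)^se^{-is}\int\phi^{(s)}\Big(\frac{x+e^ih'v-z}w\Big)\mu(dv).$$
The integrand vanishes unless $|e^iv-1|\le2\theta$. Let $\theta\le1/4$. For $i<0$ the integral is then zero. For $i=0$ the atom at $1$ contributes $\mu(\{1\})$, and the rest is at most $C|\mu|([1-2\theta,1))=o(1)$. For $i\ge1$ the expression is at most
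$$C\theta^se^{-is}|\mu|\big(e^{-i}[1-2\theta,1+2\theta]\big).$$
For each fixed $i$ the last factor tends to zero, because $\mu$ has no atom at $e^{-i}$. The factor $e^{-is}$ makes the convergence uniform in $i$.\qed

\subsubsection{Proof of Lemma \ref{le:ball}.}
Fix $h\in\HH$ and put $W_i=K^2((x-X_i)/h)/g^2(X_i)$. These variables are bounded by a constant. By $(H_1)$, $\E W_i\asymp h$ and $\E W_i^2\le Ch$. By $(H_2)$ and $(H_3)$, for $k\ge1$,
$$|\mathrm{cov}(W_i,W_{i+k})|\le C\min(h^2,a^k)\le Cha^{k/2}.$$
So $\sum_iW_i$ has variance at most $Cnh$, and $\sum_iW_i\ge cnh$ outside an event of probability $C/(nh)$. The sum of these probabilities over $\HH$ is at most $C(\log n)^{-8}$.

Given the design, $\hat r_h(x)$ is Gaussian with variance $\sigma^2(nh)^{-2}\sum_iW_i$. Outside the exceptional events, this is at least $c/(nh)$. The conditional probability that $\hat r_h(x)$ lies in a given interval of length $2t(nh_0)^{-1/2}$ is then at most $Ct\sqrt{h/h_0}$. Summing over the geometric sequence of bandwidths $h\le h_0$ completes the proof.\qed

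\section{Analysis of the selection rules}\label{app:upper}

\subsection{Proof of Proposition \ref{pr:sel}.}
Let $T=T_1+\max_{h\in\HH}T_2(h)$. Since $\HH$ has at most $\log n$ elements, Proposition~\ref{pr:dev} gives
\begin{equation}\label{eq:T}
\E T^2\le C\frac{(\log n)^2}n\le C\frac{V(\bar h)^2}{\log n}.
\end{equation}
We have $\E\hat r_h(x)=K_h*r(x)$ and $\E\hat r_{h,h'}(x)=K_h*K_{h'}*r(x)$. As $V=V_1+V_2$, it follows that for all $h,h'\in\HH$
\begin{equation}\label{eq:h1}
|\hat r_h(x)-K_h*r(x)|\le V_1(h)+T
\end{equation}
and $|\hat r_{h,h'}(x)-\hat r_{h'}(x)-D_{h,h'}(r)|\le V(h')+T$. The second inequality implies
\begin{equation}\label{eq:h2}
|D_{h,h'}(r)|-2V(h')-T\le A(h)\le D_h(r)+T .
\end{equation}

(i) Since $\hat r_{h,h'}=\hat r_{h',h}$, the definition \eqref{eq:rule} gives
$$|\hat r_{\hat h}(x)-\hat r_h(x)|\le A(h)+V(\hat h)+A(\hat h)+V(h)\le2(A(h)+V(h)).$$
Combine this with \eqref{eq:T}--\eqref{eq:h2} and $V(\bar h)\le V(h)$.

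(ii) In the same way, $|\hat r_{\check h}(x)-\hat r_h(x)|\le2(\check A(h)+V(h))$. Only the bandwidths $h'\le h$ contribute to $\check A(h)$. For these, $V_1(h)+V_1(h')\le V(h')$, because $\|K\|_1\ge1$. By \eqref{eq:h1}, $\check A(h)\le2\max_{h'\le h}b_{h'}(r)+2T$, and we conclude as before.

(iii) Take $\Omega_n=\{T\le V(\bar h)\}$, whose probability is bounded below by \eqref{eq:T} and Markov's inequality. On $\Omega_n$, \eqref{eq:h1} gives \eqref{eq:noise}. Also $A(\hat h)+V(\hat h)\le A(h)+V(h)\le D_h(r)+2V(h)$. The lower bound in \eqref{eq:h2}, applied to $\hat h$, then gives \eqref{eq:sel}.\qed

\subsection{Proof of Proposition \ref{pr:bias}.}
Put $\tilde r=r-P(\cdot-x)$. The degree of $P$ is at most $m$, so $b_h(r)=b_h(\tilde r)$ and $D_{h,h'}(r)=D_{h,h'}(\tilde r)$. Since $|\tilde r(u)|\le L|u-x|^\beta$, we get $b_h(r)\le Ch^\beta$, and also $|D_{h,h'}(r)|\le Ch^\beta$ for $h'\le h$. This is at most the announced bound in all three cases. From now on $h'>h$.

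If $\beta\le s$, apply Lemma~\ref{le:rep} with $s'=\lceil\beta\rceil\le\min(s,m+1)$ in place of $s$. It gives $|D_{h,h'}(r)|\le C(h/h')^{s'}h'^\beta\le Ch^\beta$.

If $\beta>s$, then $s\le m$, and Lemma~\ref{le:rep} gives
\begin{equation}\label{eq:crude}
|D_{h,h'}(r)|\le Ch^sh'^{\beta-s}.
\end{equation}
This settles the case $\alpha=0$. Let $\alpha>0$, and put $\ell=h'^{\beta/\alpha}\le h'$ and $\nu=\alpha(1-s/\beta)$, so that $\rho=s+\nu$. If $\ell\le h$, then $h'^{\beta-s}\le h^\nu$ and \eqref{eq:crude} suffices.

Suppose that $\ell>h$, and fix $u$ with $|u-x|\le h'$. Taylor's formula for $r$ at $u$ gives $\tilde r(u+v)=q(v)+R(v)$, where $q$ is a polynomial of degree at most $m$ and $|R(v)|\le L|v|^\alpha$. For $|v|\le\ell$ we have $|\tilde r(u+v)|\le L(2h')^\beta=C\ell^\alpha$, and hence $|q(v)|\le C\ell^\alpha$. By equivalence of norms on polynomials, the coefficient of $v^j$ in $q$ is at most $C\ell^{\alpha-j}$ in absolute value. The function $\Lambda$ annihilates the powers $j\le m-s$. Therefore
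$$|\Lambda_h*\tilde r(u)|\le Ch^\alpha+C\ell^\alpha(h/\ell)^{m+1-s}\le C\ell^\alpha(h/\ell)^\nu=Ch^\nu h'^s ,$$
where we used $\nu\le\alpha$, $\nu\le\beta-s\le m+1-s$ and $\ell^{\alpha-\nu}=h'^s$. Lemma~\ref{le:rep} now gives $|D_{h,h'}(r)|\le Ch^{s+\nu}$.\qed

\section{The constructions}\label{app:lower}

\subsection{Proof of Proposition \ref{pr:mask}.}\label{app:mask}

The function has two parts. A narrow oscillation at $x+h_1$ shifts $\hat r_{h_1}(x)$ by an amount $\tau\asymp\psi_n$, and so raises the criterion of every accurate bandwidth to about $\tau$. A distant plateau shifts the estimators with large bandwidths in the same direction. These then have a smaller criterion, and one of them is selected.

\paragraph{Parameters.} We choose a large constant $M$, which is a positive integer power of $e$, and then a large constant $\kappa\ge1$. Constants written $C$ do not depend on $M$ or $\kappa$. Terms written $o(\cdot)$ refer to $n\to\infty$ with $M$ and $\kappa$ fixed. With $w_n$ as in \eqref{eq:wn}, put
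$$w=\kappa w_n,\qquad\tau=V(Mw).$$
Thus $\tau$ is of order $\psi_n$. If $\alpha>0$, let $h_1$ be the largest element of $\HH$ not exceeding $w^{\alpha/\beta}$. If $\alpha=0$, let $h_1=\bar h/M^2$. Put $h_2=M^2h_1$. For large $n$, both $h_1$ and $h_2$ belong to $\HH$. Moreover $w/h_1\to0$, so $V(h_1)=o(\tau)$.

Let $\chi:\R\to[0,1]$ be a $C^\infty$ function equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $t=1/(4\|K\|_1)\le1/4$, and define $r=r_n=F+G$ by
$$F=\frac{\tau}{K_{h_1}*f_{w,x+h_1}(x)}\,f_{w,x+h_1},\qquad G(u)=t\tau\,\chi\Big(\frac{u-x}{Mh_1}\Big).$$
By Lemma~\ref{le:packet}(ii), the coefficient of $f_{w,x+h_1}$ is at most $C\tau(h_1/w)^s$ in absolute value.

\paragraph{Membership in the class.} If $\alpha>0$, then $\tau\le\kappa^{-1/2}V(w_n)\le C\kappa^{-1/2}w^\rho$, and so
$$\tau(h_1/w)^s\le C\kappa^{-1/2}w^{\rho-s+s\alpha/\beta}=C\kappa^{-1/2}w^\alpha\le C\kappa^{-1/2}h_1^\beta .$$
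If $\alpha=0$, then $\tau\le C\kappa^{-1/2}w^s\bar h^{\beta-s}$, and so $\tau(h_1/w)^s\le CM^{2(\beta-s)}\kappa^{-1/2}h_1^\beta$. The function $F$ varies at scale $w$ and vanishes on $\{|u-x|\le h_1/2\}$. For large $\kappa$ it therefore belongs to $\Sigma(\alpha,L/2)$ and satisfies $|F(u)|\le(L/2)|u-x|^\beta$. The same holds for $G$ when $n$ is large, because $\tau=o(h_1^\beta)$ and $h_1^\beta\le h_1^\alpha$. Finally $\|r\|_\infty\to0$. Hence $r\in\F_x(\alpha,\beta,L)$, with $P=0$ and $r(x)=0$.

\paragraph{The criterion at $h_2$.} The function $G$ vanishes within distance $Mh_1$ of $x$, and $|K_{h'}*G(x)|\le\tau/4$ for all $h'$. With Lemma~\ref{le:packet}(ii), this gives
\begin{equation}\label{eq:m1}
K_{h_1}*r(x)=\tau,\qquad|K_{h'}*F(x)|=o(\tau),\qquad|K_{h'}*r(x)|\le\tau/4+o(\tau),
\end{equation}
where the last two bounds are uniform in $h'\in\HH\setminus\{h_1\}$. By Lemma~\ref{le:packet}(i), $\|K_{h_2}*F\|_\infty\le C\tau M^{-2s}$. Also $G=t\tau$ outside an interval of length $4Mh_1$, and $\|K_{h_2}*K_{h'}\|_\infty\le C/h_2$. Hence, for all $h'\in\HH$,
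$$|K_{h_2}*K_{h'}*r(x)-t\tau|\le C\tau/M .$$
Since $t+1/4\le1-t$, comparison with \eqref{eq:m1} shows that for large $n$
$$D_{h_2}(r)+2V(h_2)+3V(h_1)\le(1-t+C/M)\tau .$$

\paragraph{The selected bandwidth.} We work on $\Omega_n$ and apply \eqref{eq:sel} with $h=h_2$ and $h'=h_1$. It gives
\begin{equation}\label{eq:m2}
\max\big\{V(\hat h),\ |\tau-K_{\hat h}*K_{h_1}*r(x)|\big\}\le(1-t+C/M)\tau .
\end{equation}
For large $M$ the right side is less than $\tau=V(Mw)$, so $\hat h>Mw$. Lemma~\ref{le:packet}(i) then gives
$$|K_{\hat h}*K_{h_1}*F(x)|\le C\tau(w/\hat h)^s\le C\tau/M ,$$
and \eqref{eq:m2} implies
$$K_{\hat h}*K_{h_1}*G(x)\ge(t-C/M)\tau>0 .$$
In view of the support of $G$, this forces $\hat h+h_1>Mh_1$, and so $\hat h>h_1$. The Lipschitz constant of $G$ is at most $C\tau/(Mh_1)$, so $\|K_{h_1}*G-G\|_\infty\le C\tau/M$. Therefore $K_{\hat h}*G(x)\ge(t-C/M)\tau$. Using \eqref{eq:m1} for $F$, and \eqref{eq:noise} with $V(\hat h)\le V(h_1)=o(\tau)$, we obtain
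$$\hat r_{\hat h}(x)-r(x)\ge(t-C/M)\tau-o(\tau)\ge t\tau/2$$
for $M$ and then $n$ large enough. Since $\PP(\Omega_n)\to1$, the proof is complete.\qed

\subsection{Proof of Proposition \ref{pr:ae}.}\label{app:ae}

We define a random function and show that, for each fixed $x$, properties (i)--(iii) hold almost surely. The events used below are jointly measurable in $x$ and the random coefficients. By Fubini's theorem, almost every realization then has these properties at almost every $x$.

\paragraph{Construction.} For $j\ge1$, put $\ell_j=e^{-3j^4}$ and divide $\R$ into the cells $[k\ell_j,(k+1)\ell_j)$, $k\in\mathbb Z$. Mark each cell with probability $j^{-2}$, independently for all $j$ and $k$. Let $S_j$ be the union of the marked cells of stage $j$. Put $w_{j,i}=e^{-i}\ell_j$. Let the $U_{j,i,z}$ be independent uniform variables on $[-1,1]$, independent of the marks. Define
$$r=\sum_{j\ge1}r_j,\qquad
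r_j=c_0e^{-j^5}\sum_{i=0}^{(j+1)^6}w_{j,i}^\alpha\sum_{z\in w_{j,i}\mathbb Z\,\cap\,S_j}U_{j,i,z}\,f_{w_{j,i},z}.$$
For given $(j,i)$, at most two terms of the inner sum are nonzero at any point. So $r_j$ is $C^\infty$, and each of its derivatives is bounded. Its supremum norm, its derivatives of order less than $\alpha$ and, if $\alpha>0$, its $\alpha$-H\"older constant are all bounded by
$$L_j=Cc_0j^6e^{-j^5}.$$
Note that
\begin{equation}\label{eq:sum}
\sum_jL_j\ell_j^{-\beta}<\infty\qquad\text{for every }\beta\ge0 .
\end{equation}
For small $c_0$, every realization of $r$ is continuous, belongs to $\Sigma(\alpha,L)$ and satisfies $(H_4)$.

\paragraph{Property (i).} The function $r_j$ is supported within distance $\ell_j$ of $S_j$. The probability that $S_j$ comes within distance $2\ell_j$ of $x$ is at most $6j^{-2}$. By the Borel--Cantelli lemma, there is almost surely a $j_0$ such that $r_j$ vanishes on $[x-\ell_j,x+\ell_j]$ for all $j\ge j_0$. For these $j$ and all $u$,
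$$|r_j(u)|\le L_j\ell_j^{-\beta}|u-x|^\beta .$$
Sum this bound using \eqref{eq:sum}. As $\sum_{j<j_0}r_j$ is $C^\infty$, property (i) follows.

\paragraph{Property (ii).} The function $f=\sum_{j<j_0}r_j$ has bounded derivatives, so $\|K_h*f-f\|_\infty\le C_xh^{m+1}\le C_xh^\lambda$. This bounds its contribution. For $j\ge j_0$ we claim that
\begin{equation}\label{eq:rj}
b_h(r_j)+|D_{h,h'}(r_j)|\le CL_j(h/\ell_j)^\lambda .
\end{equation}
If $h\ge\ell_j/2$, the left side is at most $C\|r_j\|_\infty$, which suffices. If $h$ and $h'$ are both less than $\ell_j/2$, it is zero. Suppose finally that $h<\ell_j/2\le h'$, so that $b_h(r_j)=0$. Since $\alpha<m+1-s$, Taylor's formula and the vanishing moments of $\Lambda$ give $\|\Lambda_h*r_j\|_\infty\le CL_jh^\alpha$. Lemma~\ref{le:rep} then gives $|D_{h,h'}(r_j)|\le CL_j(h/\ell_j)^sh^\alpha$, which proves \eqref{eq:rj}. Summing over $j$ with \eqref{eq:sum} gives property (ii).

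\paragraph{Property (iii).} Fix a large $j$ and $h=e^{-i}$ with $0\le i\le(j+1)^6$, and put $w=w_{j,i}=h\ell_j$. For $h'\in\mathcal G_j$, let $z(h')$ be the point of $w\mathbb Z$ nearest to $x+h'$, taking the smaller one in case of a tie. We have $w/h'\le e^{-j^4}$ and $w/h=\ell_j$. By both parts of Lemma~\ref{le:packet}, for $j$ larger than a constant,
\begin{equation}\label{eq:one}
|D_{h,h'}(f_{w,z(h')})|\ge\big(\tfrac12|\mu(\{1\})|-C\ell_j^s\big)(w/h')^s\ge c\,w^s .
\end{equation}

Distinct elements of $\mathcal G_j$ are more than $2\ell_j$ apart, so the $j^4$ points $z(h')$ lie in distinct cells of stage $j$. The probability that none of these cells is marked is $(1-j^{-2})^{j^4}\le e^{-j^2}$. Otherwise, let $h'$ be the largest element of $\mathcal G_j$ with $z(h')\in S_j$. Condition on all the marks and on all the uniform variables except $U_{j,i,z(h')}$. By \eqref{eq:one}, $D_{h,h'}(r)$ is then uniformly distributed on an interval of length at least
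$$c\,e^{-j^5}w^{\alpha+s}=c\,e^{-j^5-3\lambda j^4}h^\lambda .$$
Consequently
$$\PP\Big(\max_{h'\in\mathcal G_j}|D_{h,h'}(r)|<e^{-2j^5}h^\lambda\Big)\le e^{-j^2}+Ce^{-j^5+3\lambda j^4}.$$
The sum of these bounds over $i\le(j+1)^6$ and over $j$ is finite. The Borel--Cantelli lemma gives property (iii).\qed

\subsection{Proof of Proposition \ref{pr:profile}.}\label{app:window}

Put $k=m+1$, and let $\mathcal D$ be the space of $C^\infty$ functions with compact support in $\R\setminus\{0\}$. Consider the linear forms on $\mathcal D$
$$\Gamma_\epsilon(\varphi)=\int(K_\epsilon*K-K)\varphi\quad(0<\epsilon\le1),\qquad
\Gamma_0(\varphi)=\frac1{k!}\Big(\int u^kK(u)du\Big)\int K\varphi^{(k)} .$$
Since $K$ is even, $\Gamma_\epsilon(\varphi)=\int K\,(K_\epsilon*\varphi-\varphi)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\epsilon^{-k}\Gamma_\epsilon(\varphi)-\Gamma_0(\varphi)|\le C\epsilon\|\varphi^{(k+1)}\|_\infty .
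\end{equation}

None of these forms is zero. If $\Gamma_0=0$, then $K$ agrees almost everywhere with a polynomial on each open half-line. It then vanishes, because its support is compact. If $\Gamma_\epsilon=0$, then $K_\epsilon*K=K$ almost everywhere, so the Fourier transform of $K_\epsilon$ equals $1$ near the origin. This transform is entire, so it equals $1$ everywhere, which contradicts the Riemann--Lebesgue lemma.

Choose $\varphi_0\in\mathcal D$ with $\Gamma_0(\varphi_0)=2$. By \eqref{eq:taylor}, there is $\epsilon_0>0$ such that $|\Gamma_\epsilon(\varphi)|\ge\epsilon^k$ for all $\epsilon\le\epsilon_0$ and all $\varphi\in\mathcal D$ close enough to $\varphi_0$ in the $C^{k+1}$ norm. Only finitely many numbers $e^{-i}$ exceed $\epsilon_0$. A real vector space is not a finite union of proper subspaces, so there is $\varphi_1\in\mathcal D$ at which none of the corresponding forms vanishes. For small $t\ne0$, none of them vanishes at $\varphi_0+t\varphi_1$ either. A small multiple of this function has the required properties.\qed

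\end{document}
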